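# Attainability of Kendall's tau matrices and concordance signatures when a marginal copula is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** McNeil, Nešlehová and Smith showed that completing a concordance signature is a linear programming problem. We ask whether the completions remain attainable when the entire copula $C$ of some of the variables must be preserved. Margins are assumed continuous, and completions are assumed consistent with the signature of $C$. With one added variable, all completions are attainable if and only if, almost surely, one of three independent observations from $C$ is a corner of their bounding box. With arbitrarily many added variables, the criterion is the same with four observations. The copulas that satisfy it are extremal mixtures whose weights may depend on the radius. The worst unavoidable total variation error, over all numbers of added variables, equals an explicit distance from $C$ to this class. The worst entrywise error in Kendall's tau matrices is determined up to absolute constants.

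## 1. When more than the correlations is known

Suppose that a risk analyst has fitted a copula $C$ to the returns of three assets. A fourth asset must now be added, with rank correlations supplied by an expert. McNeil et al. (2022) show how to compute the range of these correlations, and Nešlehová (2020) illustrates the method with cryptocurrencies. However, the model that attains a given point of the range is an extremal mixture, which need share nothing with $C$ except its concordance signature. The analyst would rather keep $C$.

This raises three questions.

- For which $C$ can every consistent signature be attained while $C$ is kept as a margin?
- When this is impossible, how large is the unavoidable error?
- Can the error be seen in the Kendall's tau matrix alone?

Theorem 1 treats one added variable. Every bivariate copula can be kept at no cost, whereas no trivariate copula with a density can. Theorems 2 and 3 treat arbitrarily many added variables. The first gives an exact formula for the worst error in the signature, and the second determines the worst entrywise error in the matrix up to constants. Together they give a converse to the theorem of McNeil et al.: a copula imposes no restriction beyond its signature precisely when it is an extremal mixture with radius-dependent weights.

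Kendall's tau matrices form the cut polytope (McNeil et al., 2022). The same set arises for symmetric Bernoulli vectors and for Blomqvist's beta (Huber and Marić, 2019; Hofert and Koike, 2019), and its volume is studied by Hansen (2026). Distributions with prescribed multivariate margins are discussed by Joe (1997, Chapter 3). To our knowledge, the questions above have not been considered. The proofs borrow ideas from social choice, Ramsey theory and property testing, which are credited where they are used.

## 2. The problem in terms of signs

Random vectors whose copulas we consider have continuous margins, so ties are ignored. A star denotes an independent copy of all the variables under consideration.

Let $\Sigma_d=\{-1,1\}^d$ and $\sigma(x,y)=\operatorname{sign}(x-y)$, taken componentwise. If $X$ has copula $C$, let $p_C$ be the law of $\sigma(X,X^*)$. It is *symmetric*, meaning that $p_C(-s)=p_C(s)$. McNeil et al. (2022) prove the following facts.

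- The concordance signature of $C$ and the law $p_C$ determine each other.
- Every symmetric law $p$ equals $p_C$ for an extremal mixture $C$. This is the copula of $RS$, where $S\sim p$ is independent of $R$, which is uniform on $(0,1)$.

We therefore identify signatures with symmetric laws. The Kendall's tau matrix of $C$ is $T(p_C)$, where $T(p)=\sum_s p(s)ss^\top$.

Fix a $d$-dimensional copula $C$. A *target of order $m$* is a symmetric law $q$ on $\Sigma_{d+m}$ whose first $d$ coordinates have law $p_C$. The targets are exactly the completions produced by the linear program. An *extension of order $m$* is a $(d+m)$-dimensional copula $D$ whose first $d$ coordinates have copula $C$. Put

$$
\Delta_m(C)=\sup_q\inf_D\|p_D-q\|,\qquad
\Gamma_m(C)=\sup_q\inf_D\max_{i,j}|T(p_D)_{ij}-T(q)_{ij}|,
$$

where $q$ and $D$ have order $m$, and $\|\cdot\|$ is total variation, that is, half the $\ell^1$ norm. Let $\Delta=\sup_m\Delta_m$ and $\Gamma=\sup_m\Gamma_m$.

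When $d\le3$, the matrix $T(p_C)$ determines $p_C$. The matrices $T(q)$ are then all the Kendall's tau matrices with leading block $T(p_C)$.

**Lemma 1.** *Consider the laws of pairs $(U,S)$, where $U\in[0,1]^n$ has uniform margins and $S$ lies in a fixed finite set. These laws form a weakly compact set, on which the law of $(\sigma(U,U^*),S,S^*)$ varies continuously.*

*Proof.* They form a closed set of probability measures on a compact space. The map $\sigma$ is continuous except at ties, which have probability zero under each of these laws. ∎

Hence the infima over $D$ are attained. In particular, $\Delta_m(C)=0$ means that every target of order $m$ is attained exactly.

Call a point $x$ of a finite set a *corner* if $\sigma(x,y)$ is the same for all other points $y$ of the set. Equivalently, $x$ is a vertex of the smallest axis-parallel box containing the set. Define

$$
r_n(C)=\Pr(\text{a random sample of size } n \text{ from } C \text{ has no corner}).
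$$

## 3. Adding one variable

**Theorem 1: The three-point criterion.** *For every copula $C$,*

$$
\tfrac1{12}\,r_3(C)\le\Delta_1(C)\le2\sqrt{r_3(C)}.
$$

*Moreover, the conditions $\Delta_1(C)=0$, $\Gamma_1(C)=0$ and $r_3(C)=0$ are equivalent.*

Three points have no corner exactly when each of them is the middle one in some coordinate. Thus $r_3(C)=0$ for every bivariate copula. For the trivariate independence copula, $r_3=2/9$. By the Lebesgue density theorem, it follows that $r_3(C)>0$ whenever a trivariate margin of $C$ has a nonzero absolutely continuous part.

If the coordinates are regarded as voters, the existence of a corner in every triple is the "never middle" restriction of social choice (Inada, 1964; Sen, 1966). It also says that colouring pairs by $\pm\sigma$ produces no three-coloured triangle, as in Gallai (1967). The lower bound below is a form of Condorcet's paradox. The upper bound combines Borda scores with a fixed point argument; a similar square root occurs for tournaments in Fox and Sudakov (2008).

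*Proof. Upper bound.* Let $X\sim C$ have law $\mu$. A target $q$ is determined by the odd function $f(s)=q(s,1)-q(s,-1)$, which satisfies $|f|\le p_C$.

Let $\Theta$ be the cube of odd functions $\theta:\Sigma_d\to[-1,1]$, and write $\theta(x,y)$ for $\theta(\sigma(x,y))$. Fix $\varepsilon>0$ and an independent uniform variable $\xi$ on $(0,1)$. Set

$$
b_\theta(x)=\int\theta(x,z)\,d\mu(z),\qquad V_\theta=b_\theta(X)+\varepsilon\xi,
$$

$$
f_\theta(s)=\mathrm E\big[\operatorname{sign}(V_\theta-V_\theta^*)\,\mathbf 1\{\sigma(X,X^*)=s\}\big].
$$

The function $f_\theta$ is odd, and it is continuous in $\theta$ by dominated convergence. By Brouwer's theorem, some $\theta\in\Theta$ equals the coordinatewise truncation of $\theta+f-f_\theta$ to $[-1,1]$. For this $\theta$, the inequality $f(s)>f_\theta(s)$ forces $\theta(s)=1$. The copula $D$ of $(X,V_\theta)$ therefore satisfies

$$
\begin{aligned}
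\|p_D-q\|=\sum_s\{f(s)-f_\theta(s)\}^+
&\le\sum_{s:\,\theta(s)=1}\{p_C(s)-f_\theta(s)\}\\
&=2\Pr\{\theta(X,X^*)=1,\ V_\theta<V_\theta^*\}\le2\,\mathrm E\,\mu(A_X),
\end{aligned}\tag{1}
$$

where $A_x=\{y:\theta(x,y)=1,\ b_\theta(x)-b_\theta(y)\le\varepsilon\}$.

Put $h(x,y,z)=\theta(x,z)+\theta(z,y)$, so that $\int h\,d\mu(z)=b_\theta(x)-b_\theta(y)$. Suppose that $\theta(x,y)=1$. If $z$ is a corner of $\{x,y,z\}$, then $h=0$. If $x$ or $y$ is a corner, one of the two terms of $h$ equals $1$, so $h\ge0$. Consequently,

$$
h^+\le h+2\cdot\mathbf 1\{\{x,y,z\}\text{ has no corner}\}.
$$

For $y,z\in A_x$ we have $h=1+\theta(z,y)$. By antisymmetry, its integral over $A_x\times A_x$ is $\mu(A_x)^2$. With $Y,Z$ independent of law $\mu$, we obtain

$$
\mu(A_x)^2\le\int_{A_x}\!\int h^+\,d\mu(z)\,d\mu(y)
\le\varepsilon+2\Pr\{\theta(x,Y)=1,\ \{x,Y,Z\}\text{ has no corner}\}.
$$

The conditions $\theta(x,y)=1$ and $\theta(y,x)=1$ exclude each other. Integrating over $x$ thus gives $\mathrm E\,\mu(A_X)^2\le\varepsilon+r_3(C)$. Apply the Cauchy–Schwarz inequality in (1) and let $\varepsilon\to0$.

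*Lower bound.* For a triple $x,y,z$, put $s_1=\sigma(x,y)$, $s_2=\sigma(y,z)$ and $s_3=\sigma(z,x)$. There is a corner if and only if two of these vectors are opposite. If two are equal, the third is opposite to them. So in a triple without a corner, no two are equal or opposite.

For such a triple, a uniformly chosen odd map $g:\Sigma_d\to\{-1,1\}$ satisfies

$$
g(s_1)=g(s_2)=g(s_3)\tag{2}
$$

with probability $1/4$. Hence, for some fixed $g$, a random triple satisfies (2) with probability at least $r_3(C)/4$.

Let $q$ be the law of $(s,g(s))$ with $s\sim p_C$, and let $(X,V)\sim D$ be any extension. Since $V$ cannot increase or decrease all the way round a cycle, a triple satisfying (2) contains a pair for which

$$
\operatorname{sign}(V-V^*)\ne g(\sigma(X,X^*)).\tag{3}
$$

So (3) has probability at least $r_3(C)/12$ under $p_D$, and probability zero under $q$.

*The equivalences.* It remains to show that $r_3(C)>0$ implies $\Gamma_1(C)>0$. Choose vectors $s_1,s_2,s_3$ that arise with positive probability from a triple without a corner. Select three coordinates in which $x$, $y$ and $z$, respectively, are in the middle. Up to signs and order, they give the rows $(-1,1,1)$, $(1,-1,1)$ and $(1,1,-1)$ of the matrix with columns $s_1,s_2,s_3$. These columns are therefore linearly independent.

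Choose $a\in\mathbb R^d$ with $a^\top s_j>0$ for $j=1,2,3$ and $a^\top s\neq0$ for all $s\in\Sigma_d$. Define $q$ as above from $g(s)=\operatorname{sign}(a^\top s)$. Then (3) has positive probability for every extension, and so

$$
\sum_i a_i\,\tau(X_i,V)<\mathrm E\,|a^\top\sigma(X,X^*)|=\sum_i a_i\,T(q)_{i,d+1}.
$$

Thus $T(q)$ is not attained, and $\Gamma_1(C)>0$ by Lemma 1. ∎

## 4. A detour: spider copulas

A *spider vector* is a vector $W=RS$, where $R>0$ has a continuous distribution and $S$ takes values in $\Sigma_d$. The dependence between $R$ and $S$ is arbitrary. Borrowing a word from Nešlehová (2020), we call the copula of $W$ a *spider copula*. Its mass lies on at most $2^d$ monotone curves. Extremal mixtures correspond to the case where $S$ is symmetric and independent of $R$.

When two observations of a spider vector are compared, the outer one decides:

$$
\sigma(W,W^*)=S\ \text{ if }R>R^*,\qquad \sigma(W,W^*)=-S^*\ \text{ if }R<R^*.\tag{4}
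$$

We measure the distance from $C$ to the spider copulas in two ways:

$$
\delta(C)=\min\Pr\{\sigma(X,X^*)\ne\sigma(W,W^*)\},\qquad
\gamma(C)=\min\max_{i\le d}\{1-\tau(X_i,W_i)\}.
$$

The minima run over all joint laws of $(X,W)$ such that $X\sim C$ and $W$ is a spider vector. They exist by Lemma 1, because (4) allows us to take $R$ uniform.

**Proposition 1: The four-point criterion.** *The following are equivalent: $C$ is a spider copula; $\delta(C)=0$; $\gamma(C)=0$; $r_4(C)=0$.*

For $d=2$, the finite configurations in this proposition are the permutations of the X-class (see Elizalde, 2011). The limiting objects are analogous to the threshold graph limits of Diaconis et al. (2008).

*Proof.* A spider copula has $\delta=\gamma=0$. If either quantity vanishes, there is a coupling with $\sigma(X,X^*)=\sigma(W,W^*)$ almost surely. Then $X_i=\Pr(X_i^*<X_i\mid X,W)=F_{W_i}(W_i)$, so $C$ is the copula of $W$. In a sample from a spider vector, the point with the largest radius is a corner, so $r_4=0$.

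Conversely, let $r_4(C)=0$. We claim that, almost surely, every set of $n\ge4$ points from an infinite sample has a corner. Otherwise take a minimal counterexample, which has $n\ge5$. For each of its points $x$, let $v(x)$ be a corner of the set with $x$ removed. If $v(x)=v(y)$ for some $x\neq y$, this point is a corner of the whole set. So $v$ is injective, and hence bijective. Every point is then among the two smallest or the two largest in the first coordinate, contradicting $n\ge5$.

Fix a sample with this property whose empirical laws converge to $C$. From its first $n$ points, remove corners one at a time. Give the $j$th point removed the radius $1-(j-1)/n$, and let its $S$ be its sign vector relative to the remaining points. The last three points are removed in any order, with any $S$.

A subsequence of the empirical laws of $(X,R,S)$ converges weakly to a law with $X\sim C$ and $R$ uniform. The open set

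$$
\{R>R^*,\ S_i(X_i-X_i^*)<0\text{ for some }i\}
$$

has probability at most $3/n^2$ for two independent draws from the $n$th empirical law. It therefore has probability zero in the limit, and (4) gives $\delta(C)=0$. ∎

New variables are easily attached to a spider vector.

**Lemma 2.** *Let $W=RS$ be a spider vector defined jointly with $X$. Let $Q(y\mid s)$ be a transition kernel from $\Sigma_d$ to $\Sigma_m$ with $Q(-y\mid-s)=Q(y\mid s)$. Given $(X,W)$, draw $S'$ from $Q(\cdot\mid S)$ and put $V=RS'$. Then, given $(X,W,X^*,W^*)$, the vector $\sigma(V,V^*)$ has law $Q(\cdot\mid\sigma(W,W^*))$.*

*Proof.* Apply (4) to $V$ and to $W$, using the symmetry of $Q$ when $R<R^*$. ∎

The conditional laws of a symmetric law form such a kernel, if they are taken to be uniform on conditioning values of probability zero.

## 5. Adding arbitrarily many variables

**Theorem 2: The exact cost of keeping a copula.** *For every copula $C$, $\Delta(C)=\delta(C)$.*

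Thus, in the worst case, the best way to add variables is to approximate $X$ by a spider vector and attach them to that vector. The lower bound needs a family of demanding targets and a combinatorial lemma.

### 5.1 Targets with many labels

For $N\ge1$, let $\Omega=\Sigma_d\times\{1,\dots,N\}$. Call its elements *labels*, and put $-(s,j)=(-s,j)$. Give $\Omega$ the law $\pi(s,j)=p_C(s)/N$. Let $\mathcal G$ be the set of odd maps $\Omega\to\{-1,1\}$. It contains the maps $g_i(s,j)=s_i$. Define

$$
e(\omega)=\big(g_1(\omega),\dots,g_d(\omega),(g(\omega))_{g\in\mathcal G}\big).
$$

The map $e$ is odd and injective. Its law $q_N$ under $\pi$ is a target of order $|\mathcal G|$.

We represent an extension of this order by a vector $Z=(X,(V_g)_{g\in\mathcal G})$, where $X\sim C$ and each $V_g$ is uniform on $[-1,1]$. From now on, $\mu$ denotes the law of $Z$.

### 5.2 One point of each pair decides its label

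A *labelling* is a measurable map $c$ from a symmetric set of pairs into $\Omega$, with $c(z',z)=-c(z,z')$. A cycle $z_1,\dots,z_n,z_{n+1}=z_1$ of labelled pairs is *balanced* if two of the labels $c(z_i,z_{i+1})$ are opposite. The next lemma is in the spirit of the canonical Ramsey theorem of Erdős and Rado (1950).

**Lemma 3.** *There is a universal function $\varepsilon(\eta)$, tending to $0$ as $\eta\to0$, with the following property. Suppose that every labelled cycle of length four is balanced, and that $\Pr\{c(Z,Z^*)=\omega\}\le\eta$ for all $\omega$. Then there are a measurable set $\mathcal Z_1$ and a measurable map $\ell:\mathcal Z_1\to\Omega$ such that, writing $z\to z'$ when $z\in\mathcal Z_1$ and $(z,z')$ has label $\ell(z)$,*

*(a) $\Pr\{(Z,Z^*)\text{ is labelled, but neither }Z\to Z^*\text{ nor }Z^*\to Z\}\le\varepsilon(\eta)$;*

*(b) $\Pr\{Z,Z^*\in\mathcal Z_1,\ \ell(Z)=\pm\ell(Z^*)\}\le\varepsilon(\eta)$.*

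*Proof.* Put $\alpha=\eta^{1/8}$, and let $F(z)$ be the set of labels $\omega$ with $\mu\{y:c(z,y)=\omega\}\ge\alpha$. Then $|F(z)|\le1/\alpha$ and $\Pr\{\omega\in F(Z)\}\le\eta/\alpha$. Hence

$$
\Pr\{F(Z)\text{ meets }F(Z^*)\cup-F(Z^*)\}\le2\eta/\alpha^2.\tag{5}
$$

Let $B$ be the symmetric set of labelled pairs with $c(z,z')\notin F(z)$ and $c(z',z)\notin F(z')$, and let $\beta$ be its probability. By two applications of the Cauchy–Schwarz inequality, four independent points $Z_1,\dots,Z_4$ form a cycle in $B$ with probability at least $\beta^4$. This cycle is balanced. If its first two labels are opposite, then $c(Z_2,Z_3)=c(Z_2,Z_1)\notin F(Z_2)$, which has probability at most $\alpha$. The same holds at the other three vertices. Two given disjoint edges have opposite labels with probability at most $\eta$. Therefore

$$
\beta^4\le4\alpha+2\eta.
$$

Next let $\mathcal Z_2=\{z:|F(z)|\ge2\}$. For $z\in\mathcal Z_2$, let $\omega_1(z),\omega_2(z)$ be the first two elements of $F(z)$ in a fixed ordering of $\Omega$. Set

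$$
\phi(y,y')=\mu\{z\in\mathcal Z_2:c(z,y)=\omega_1(z),\ c(z,y')=\omega_2(z)\}.
$$

The mean of $\phi$ under $\mu\otimes\mu$ is at least $\alpha^2\mu(\mathcal Z_2)$. The mean of $\phi^2$ is therefore at least $\alpha^4\mu(\mathcal Z_2)^2$. If $z$ and $z'$ both belong to the set defining $\phi(y,y')$, the cycle $z,y,z',y'$ has labels

$$
\omega_1(z),\quad-\omega_1(z'),\quad\omega_2(z'),\quad-\omega_2(z).
$$

The first and last are not opposite, and neither are the second and third. Since the cycle is balanced, $F(z)$ meets $F(z')\cup-F(z')$. By (5),

$$
\mu(\mathcal Z_2)^2\le2\eta/\alpha^6=2\eta^{1/4}.
$$

Finally, let $\mathcal Z_1=\{z:|F(z)|=1\}$, and let $\ell(z)$ be the element of $F(z)$. The probability in (a) is at most $\beta+2\mu(\mathcal Z_2)$, and (b) follows from (5). ∎

### 5.3 Proof of Theorem 2

*Upper bound.* Take $(X,W)$ attaining $\delta(C)$, and let $q$ be any target. Apply Lemma 2 with $Q(y\mid s)=q(y\mid s)$, and let $D$ be the copula of $(X,V)$. Put

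$$
\nu(s)=\Pr\{\sigma(X,X^*)=\sigma(W,W^*)=s\}\le p_C(s).
$$

Both $p_D(s,y)$ and $q(s,y)$ are at least $\nu(s)Q(y\mid s)$. Hence $\|p_D-q\|\le1-\sum_s\nu(s)=\delta(C)$.

*Lower bound.* Choose an extension $D$ with $\|p_D-q_N\|\le\Delta(C)$, and put $\eta=N^{-1/2}$. Call $\omega$ *heavy* if $p_D(e(\omega))>\eta$. There are at most $\sqrt N$ heavy labels, so their total $\pi$-mass is at most $\eta$.

Give the pair $(z,z')$ the label $\omega$ when $\sigma(z,z')=e(\omega)$ and $\omega$ is not heavy. Unlabelled pairs have probability at most $\Delta(C)+\eta$. Every labelled cycle, of any length, is balanced. Otherwise some $g\in\mathcal G$ would equal $1$ on all its labels, and the coordinate $V_g$ would decrease all the way round. Lemma 3 therefore applies.

We now construct a radius along which most arrows point inwards. Fix $\zeta\in(0,1)$. Let $A_0$ be the whole space, and put

$$
A_{k+1}=\{z\in A_k:\mu\{y\in A_k:z\to y\}\ge\zeta\},\qquad A_\infty=\bigcap_kA_k.
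$$

Each $z\in A_\infty$ satisfies $\mu\{y\in A_\infty:z\to y\}\ge\zeta$.

We claim that $A_\infty$ is empty when $N$ is large. If it is not empty, then $\mu(A_\infty)\ge\zeta$. Choose $n$, depending only on $\zeta$, with $(1-\zeta)^n+n(1-\zeta)^{n-1}<1/2$. With probability greater than $1/2$, a sample $Z_1,\dots,Z_n$ meets $A_\infty$, and each of its points in $A_\infty$ has an arrow to another such point. The sample then contains a directed cycle. This cycle is balanced, so $\ell(Z_i)=-\ell(Z_j)$ for some $i\ne j$. By Lemma 3(b), that event has probability at most $n^2\varepsilon(\eta)$, which is below $1/2$ for large $N$. The claim follows.

Put $R=k+\xi$ when $Z\in A_k\setminus A_{k+1}$, where $\xi$ is independent and uniform on $(0,1)$. Put $S_i=g_i(\ell(Z))$ when $Z\in\mathcal Z_1$, and $S_i=1$ otherwise. Let $W=RS$.

If $Z\in A_k\setminus A_{k+1}$ and $R<R^*$, then $Z^*\in A_k$. Hence $\Pr(Z\to Z^*,\ R<R^*)\le\zeta$. If $Z\to Z^*$ and $R>R^*$, then $\sigma(X,X^*)=S=\sigma(W,W^*)$. The same holds with the two copies interchanged, so

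$$
\delta(C)\le\Delta(C)+\eta+\varepsilon(\eta)+2\zeta.
$$

Let $N\to\infty$ and then $\zeta\to0$. ∎

## 6. What the Kendall's tau matrix sees

In high dimensions, two signatures can be far apart and still have the same Kendall's tau matrix. One might therefore hope to match the pairwise correlations approximately even when the signature cannot be matched. The next result says when this is possible.

**Theorem 3: Entrywise errors.** *For every copula $C$, in any dimension,*

$$
\frac{\gamma(C)}{7500}\le\Gamma(C)\le2\gamma(C).
$$

The constant $7500$ is not optimized. The vector $e(\omega)$ is essentially the long code of Bellare et al. (1998). Steps 1 and 2 below adapt the linearity test and self-correction of Blum et al. (1993), in the Fourier form presented by O'Donnell (2014).

*Proof. Upper bound.* Take $(X,W)$ attaining $\gamma(C)$. Write $A=\sigma(X,X^*)$ and $B=\sigma(W,W^*)$, so that $\mathrm E|A_i-B_i|\le\gamma(C)$ for all $i$. Given a target $q$, draw $Y$ from $q(\cdot\mid A)$, independently of $B$ given $A$. The law of $(A,B,Y)$ is symmetric.

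Apply Lemma 2 with $Q$ equal to the conditional law of $Y$ given $B$. Then $(B,\sigma(V,V^*))$ has the law of $(B,Y)$. The Kendall's tau matrix of $(X,V)$ thus agrees with $T(q)$ on both diagonal blocks. For the remaining entries,

$$
|\tau(X_i,V_j)-\mathrm EA_iY_j|\le|\tau(X_i,V_j)-\tau(W_i,V_j)|+|\mathrm EB_iY_j-\mathrm EA_iY_j|\le2\gamma(C).
$$

*Lower bound.* Put $t=\Gamma(C)$. Choose an extension $Z$ whose Kendall's tau matrix is entrywise within $t$ of $T(q_N)$. Write $Y_g=\operatorname{sign}(V_g-V_g^*)$ and $A_i=\operatorname{sign}(X_i-X_i^*)$. Terms $o(1)$ tend to zero as $N\to\infty$.

*Step 1: Products are nearly preserved.* We claim that if $f_1,\dots,f_4\in\mathcal G$ have product $1$, then

$$
\Pr(Y_{f_1}Y_{f_2}Y_{f_3}Y_{f_4}=-1)\le4t.\tag{6}
$$

Let $H$ be the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. If the entries of $s\in\Sigma_4$ have product $1$, then $Hs/2\in\Sigma_4$. Otherwise $\|Hs\|_1=4$. The functions $h_j=\frac12\sum_kH_{jk}f_k$ therefore belong to $\mathcal G$, and $\sum_{j,k}H_{jk}h_jf_k=8$. Comparing sixteen matrix entries with their targets gives

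$$
8-16t\le\mathrm E\sum_{j,k}H_{jk}Y_{h_j}Y_{f_k}\le8-4\Pr(Y_{f_1}Y_{f_2}Y_{f_3}Y_{f_4}=-1),
$$

which proves (6). If $f_1=g_i$, the same proof applies with $A_i$ in place of $Y_{f_1}$.

*Step 2: Recovering a label.* Choosing one label from each pair $\pm\omega$ identifies $\mathcal G$ with a discrete cube. For fixed $(Z,Z^*)$, let $a_J$ be the Fourier–Walsh coefficients of $g\mapsto Y_g$, so that $\sum_Ja_J^2=1$. For independent uniform $f,g,h\in\mathcal G$, the average of $Y_fY_gY_hY_{fgh}$ is $\sum_Ja_J^4$. By (6),

$$
\mathrm E\sum_Ja_J^4\ge1-8t.
$$

Now let $g,h$ be uniform, with independent pairs of coordinates of correlation $\varrho$. The average of $Y_gY_h$ is $\sum_J\varrho^{|J|}a_J^2$, and the average target entry is $\varrho$. Taking half the difference of the cases $\varrho=\pm1/2$ gives

$$
\mathrm E\sum_{|J|\text{ odd}}2^{-|J|}a_J^2\ge\tfrac12-t.
$$

Put $w=\sum_{|J|\neq1}a_J^2$. The last sum is at most $(1-w)/2+w/8$, so $\mathrm Ew\le3t$. With $a=\max_{|J|=1}|a_J|$, we have $\sum_Ja_J^4\le a^2+w$. Hence $\mathrm Ea\ge1-11t$.

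Let $c=c(Z,Z^*)$ be a label $\omega$ maximizing the average of $Y_g\,g(\omega)$ over $g$. Break ties so that $c$ is antisymmetric. The fraction $u=u(Z,Z^*)$ of maps $g$ with $Y_g\ne g(c)$ equals $(1-a)/2$. Thus

$$
\mathrm Eu\le6t.\tag{7}
$$

For independent uniform $g$ and $h$, the map $g_igh$ is also uniform. Applying (6) to $g_i,g,h,g_igh$, and then (7) three times, gives

$$
\Pr\{A_i\ne g_i(c)\}\le22t\qquad\text{for every }i\le d.\tag{8}
$$

*Step 3: Applying Lemma 3.* Put $\eta=N^{-1/2}$ and $\Lambda=\{\omega:\Pr(c=\omega)>\eta\}$. Then $\Lambda=-\Lambda$ and $\pi(\Lambda)\le\eta$. For uniform $g$, let $g'$ be obtained by reversing the sign of $g$ on $\Lambda$. The map $g'$ is also uniform, and $\Pr(Y_g\ne Y_{g'})\le\pi(\Lambda)+t/2$. By (7),

$$
\Pr(c\in\Lambda)\le\eta+t/2+12t\le\eta+13t.
$$

Keep the label $c$ only on pairs with $c\notin\Lambda$ and $u<1/32$. By Markov's inequality, the discarded pairs have probability at most $205t+\eta$.

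Every labelled cycle of length four is now balanced. Otherwise, a uniform $g$ is constant on its four labels with probability at least $1/8$. The probability that $Y_g\ne g(c)$ on at least one of its edges is less than $1/8$. Some coordinate $V_g$ would then be strictly monotone round the cycle.

By Lemma 3, pairs with no arrow have probability at most $205t+o(1)$. By part (b), pairs with arrows in both directions have probability $o(1)$.

*Step 4: Recovering a radius.* In this step $g$ is uniform and independent of $(Z,Z^*)$. Define

$$
\psi(z)=\mu\{y:z\to y\},\qquad \epsilon_g(Z)=V_g-g(\ell(Z))\,\psi(Z),
$$

where the product is zero outside $\mathcal Z_1$. Also put

$$
\widetilde Y_g=g(\ell(Z))\,\mathbf 1(Z\to Z^*)-g(\ell(Z^*))\,\mathbf 1(Z^*\to Z).
$$

This equals $g(c)$ when there is exactly one arrow, and zero when there is none. By (7) and Step 3,

$$
\mathrm E|Y_g-\widetilde Y_g|\le12t+205t+o(1).
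$$

The signs $g(\omega)$ and $g(\omega')$ are uncorrelated unless $\omega=\pm\omega'$. By Lemma 3(b), the integral $\int g(\ell(y))\mathbf 1(y\to z)\,d\mu(y)$ therefore has mean square at most $\varepsilon(\eta)$ for every $z$. Since $V_g$ is uniform on $[-1,1]$, we have $V_g=\mathrm E(Y_g\mid Z,g)$. It follows that

$$
\mathrm E|\epsilon_g(Z)|\le217t+o(1).\tag{9}
$$

Consider the event $\mathcal B=\{Z\to Z^*,\ \psi(Z)\le\psi(Z^*)\}$. On $\mathcal B$ we have $\psi(Z)>0$ almost surely, so both points lie in $\mathcal Z_1$. Outside an event of probability $o(1)$, their labels $\ell(Z)$ and $\ell(Z^*)$ are not opposite. Then $g(\ell(Z))=g(\ell(Z^*))$ with conditional probability at least $1/2$. If also $Y_g=g(c)$, this common value is the sign of $V_g-V_g^*$, and

$$
|V_g-V_g^*|\le\psi(Z)-\psi(Z^*)+|\epsilon_g(Z)|+|\epsilon_g(Z^*)|\le2\max\{|\epsilon_g(Z)|,|\epsilon_g(Z^*)|\}.
$$

Given $(Z,g)$, the variable $V_g^*$ has density $1/2$, and likewise with the copies interchanged. So the inequality between the outer terms has probability at most $4\,\mathrm E|\epsilon_g(Z)|$. From (7) and (9),

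$$
\Pr(\mathcal B)\le2(6t+868t)+o(1)=1748t+o(1).
$$

Let $R$ be the probability integral transform of $\psi(Z)$, with ties broken by independent randomization. Define $S$ as in Section 5.3, and put $W=RS$. If $Z\to Z^*$ and $\mathcal B$ fails, then $R>R^*$ almost surely, so $\operatorname{sign}(W_i-W_i^*)=g_i(c)$. By symmetry, (8) and Step 3,

$$
\Pr\{A_i\ne\operatorname{sign}(W_i-W_i^*)\}\le(22+205+2\cdot1748)\,t+o(1)=3723t+o(1)
$$

for every $i$. The left side is $\{1-\tau(X_i,W_i)\}/2$. Letting $N\to\infty$ gives $\gamma(C)\le7446\,t$. ∎

Combining Proposition 1 with Theorems 2 and 3 answers the first question of the introduction.

**Corollary: Copulas that can always be kept.** *For a copula $C$, the following are equivalent.*

*(a) Every target, of every order, is the signature of an extension of $C$.*

*(b) The Kendall's tau matrix of every target, of every order, is attained by an extension of $C$.*

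*(c) $C$ is a spider copula.*

*(d) Almost surely, a sample of size four from $C$ has a corner.*

## 7. Illustrations

**Example 1: Independence is more restrictive than zero correlation.** Consider

$$
P=\begin{pmatrix}1&0&\frac12&\frac12\\0&1&\frac12&\frac12\\\frac12&\frac12&1&0\\\frac12&\frac12&0&1\end{pmatrix}.
$$

This is the Kendall's tau matrix of the extremal mixture with weights $\frac12,\frac14,\frac14$ on the diagonals $\pm(1,1,1,1)$, $\pm(1,-1,1,-1)$ and $\pm(1,-1,-1,1)$. Suppose that $X_1$ and $X_2$ must be independent. By Theorem 1, either of the other two variables can be added on its own. They cannot be added together.

To see this, suppose that $P$ is attained, and let $Y=\sigma(X,X^*)$. For $j=3,4$,

$$
\Pr(Y_1=Y_2\ne Y_j)=(1+P_{12}-P_{1j}-P_{2j})/4=0.
$$

Since $P_{12}=P_{34}$, it follows that $Y_1=Y_2$ if and only if $Y_3=Y_4$, almost surely.

Say that $x$ is north-west of $z$ if $x_1<z_1$ and $x_2>z_2$. For almost every such pair, $\sigma(z,x)=(1,-1,\chi,-\chi)$ with a sign $\chi=\chi(z,x)$. If $x,y$ are north-west of $z$ and $\chi(z,x)\neq\chi(z,y)$, then $x$ and $y$ are discordant in the last two coordinates, and hence in the first two. By independence, any two points north-west of $z$ are both concordant, in the first two coordinates, with a set of such points of positive probability. So, up to null sets, $\chi(z,x)$ does not depend on $x$. By the reflected argument, it does not depend on $z$.

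Almost any two points have a common north-west region of positive probability, so $\chi$ is constant. This gives $P_{13}=(1+\chi)/2\in\{0,1\}$, a contradiction.

**Example 2: Many independent variables.** For the $d$-dimensional independence copula $\Pi_d$, Theorem 2 yields

$$
1-\Delta(\Pi_d)\le2(3/4)^d,\qquad 1-\Delta(\Pi_d)\sim2(3/4)^d\quad(d\to\infty).
$$

Indeed, take $X$ uniform on $[-1,1]^d$. By (4), $1-\delta(\Pi_d)$ is the maximum of $2\Pr\{R>R^*,\ \sigma(X,X^*)=S\}$. Moreover,

$$
\Pr\{\sigma(X,X^*)=S\}\le\mathrm E\prod_i\frac{1+|X_i|}{2}=(3/4)^d,
$$

with equality for $S=\operatorname{sign}X$. For this $S$, take $R=\sum_i|X_i|$. Conditionally on $\sigma(X,X^*)=S$, the differences $|X_i|-|X_i^*|$ are independent and identically distributed with positive mean. The conditional probability that $R>R^*$ therefore tends to one.

**Example 3: Both exponents in Theorem 1 are sharp.** Let $C$ be the ordinal sum of $n$ equal copies of $\Pi_3$. A triple without a corner must lie in one block, so $r_3(C)=2/(9n^2)$. The lower bound argument, applied with the same $g$ within each block, gives $\Delta_1(C)\ge1/(54n)$. Hence $\Delta_1$ can have order $\sqrt{r_3}$.

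Next let $C=(1-\varepsilon)M+\varepsilon\Pi_3$, where $M$ is the comonotonicity copula. Two points from $M$ and one from $\Pi_3$ have no corner with positive probability, so $r_3(C)$ has order $\varepsilon$ as $\varepsilon\to0$. Taking $W=(X_1,X_1,X_1)$ gives $\Delta_1(C)\le\delta(C)\le2\varepsilon$. Hence $\Delta_1$ can also have order $r_3$.

**Example 4: No fixed number of added variables suffices in the Corollary.** Fix $m\ge1$ and put $\varepsilon=2^{-m/2}$. With probability $\varepsilon$, let $X$ be uniform on $[-1,1]^2$. Otherwise let $X=RS$, with $R$ and $S$ independent and uniform on $(1,2)$ and $\Sigma_2$. The copula $C$ of $X$ has an absolutely continuous part, so it is not a spider copula. Nevertheless, $\Delta_m(C)=0$.

To see this, let $q$ be a target of order $m$. Since $p_C$ is uniform, there are $y,y'\in\Sigma_m$ such that $q(1,1,y)$ and $q(1,-1,y')$ are at least $2^{-m-2}$. Let $q_0$ be uniform on the four points $\pm(1,1,y)$ and $\pm(1,-1,y')$. Then $\varepsilon^2q_0\le q$.

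On the square, choose each new variable from $\pm X_1,\pm X_2$ so as to obtain the signature $q_0$. Off the square, use the vector $R(S,S')$, where $(S,S')$ is independent of $R$ and has law $(q-\varepsilon^2q_0)/(1-\varepsilon^2)$. This extension has signature $q$.

We have not characterized the copulas with $\Delta_m(C)=0$ for a fixed $m\ge2$. Examples 1 and 4 show that, already for $d=2$, they form a class strictly between those given by the four-point and three-point criteria.
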